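# Kernel Fisher discriminant test for an arbitrary number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized kernel Fisher discriminant statistic for testing that $k$ distributions on a metric space are equal. We give an explicit centering and scaling that make it asymptotically standard normal under the null hypothesis. The number of samples may grow with the total size $n$ at any speed up to $k=n/2$, the sample sizes may be unequal, and no decay of the eigenvalues is assumed. For $k\to\infty$ samples of equal size and any bounded strictly positive definite kernel on an infinite space, a vanishing regularization $\gamma_n$ gives this limit for all distributions with covariance operator of infinite rank if and only if $\liminf n\gamma_n/\sqrt k>0$.

## 1 Introduction

Deciding whether $k$ independent samples come from the same distribution is a classical problem. Embeddings into a reproducing kernel Hilbert space (RKHS) make it possible to treat it for data of almost any type.

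For $k=2$, Harchaoui, Bach and Moulines [7] proved that the centered and scaled kernel Fisher discriminant ratio is asymptotically normal. They assumed that the square roots of the eigenvalues of the covariance operator are summable, and their condition on the regularization parameter forces $\sqrt n\gamma_n\to\infty$. Balogoun, Nkiet and Ogouyandjou [2] extended the statistic to a fixed number of samples of comparable sizes and stated a normal limit without centering. That statement needs a correction, since their statistic is nonnegative. Later work includes a chi-square limit for a fixed spectral truncation in general designs [15], and non-asymptotic results for two samples [6, 9].

A growing number of samples has been treated for statistics that do not involve the inverse of an empirical covariance operator [8, 17]. It has also been treated for the Lawley–Hotelling trace, the finite-dimensional counterpart of our statistic, in fixed dimension [5]. The high-dimensional results of [12] for regularized trace statistics, and of [11] for the largest root with many hypotheses, require the observations to be linear images of independent coordinates. Kernel features do not have this form in general.

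In this paper we obtain the null distribution of the statistic of [2] with no restriction on $k$. If $m\ge2$ is the smallest sample size, the only rate condition on $\gamma_n\to0$ is $\liminf\gamma_nm\sqrt k>0$. For many samples of equal size, we prove that this condition is also necessary. The main difficulty is that, for large $k$, the dependence of the within-sample covariance on the labels contributes to both the mean and the variance. We therefore condition on the pooled sample and expand the statistic exactly around the root of a scalar equation.

That equation is a finite-dimensional form of the one governing free compression [14]. To control the expansion, we use the partition calculus for randomly permuted matrices and the graph of components as in [1], together with a refinement of the graph-sum bound of Mingo and Speicher [13].

Section 2 fixes the notation. Section 3 defines the test and states the limit theorems, and Section 4 shows that the rate condition is sharp. Section 5 contains the proofs.

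## 2 Preliminary notions

Let $\mathcal X$ be a metric space and $K$ a measurable positive semi-definite kernel on it, with separable RKHS $\mathcal H$ and feature map $\Phi(x)=K(x,\cdot)$. For $X\sim\mathbb P$, let $V$ be the covariance operator of $\Phi(X)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The following assumptions are numbered as in [2].

- $(\mathscr A_1)$: $\kappa:=\sup_xK(x,x)<\infty$.
- $(\mathscr A_3)$: $k$ is fixed, and each sample size divided by $n$ has a positive limit.
- $(\mathscr A_4)$: $\sum_p\lambda_p^{1/2}<\infty$.
- $(\mathscr A_5)$: $V$ has infinite rank.

Our main theorem uses neither $(\mathscr A_3)$ nor $(\mathscr A_4)$, nor the density assumption $(\mathscr A_2)$ of [2].

For matrices, $\|\cdot\|$ is the operator norm, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{HS}$ are the Hilbert–Schmidt inner product and norm. For symmetric $S$, put $|S|=(S^2)^{1/2}$ and $S^\pi_{ab}=S_{\pi(a)\pi(b)}$, where $\pi$ is a permutation. Let $\mathbf C=I-n^{-1}\mathbf 1\mathbf 1^T$, with $n\ge4$.

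If $S$ is symmetric and $S\mathbf 1=0$, put $g_a(S)=S_{aa}-n^{-1}\operatorname{tr}S$ and
$$
S_{[0]}=\frac{\operatorname{tr}S}{n-1}\mathbf C,\qquad S_{[1]}=\frac n{n-2}\,\mathbf C\operatorname{diag}(g(S))\,\mathbf C,\qquad S_{[2]}=S-S_{[0]}-S_{[1]} .
$$
The matrix $S_{[2]}$ has zero diagonal and zero row sums; it is the $\mathcal U$-centered version of $S$ of [16]. The decomposition commutes with permutations, and components with different indices are orthogonal. Direct calculation gives
$$
\langle S_{[1]},S'_{[1]}\rangle=\frac n{n-2}\sum_ag_a(S)g_a(S'),\qquad \|S-S_{[2]}\|\le6\max_a|S_{aa}|. \tag{1}
$$

## 3 The $k$-sample problem

We observe $k\ge2$ independent i.i.d. samples, of sizes $n_1,\dots,n_k$, from distributions $\mathbb P_1,\dots,\mathbb P_k$. The null hypothesis $\mathscr H_0$ is that all the $\mathbb P_j$ equal a common distribution $\mathbb P$. Put
$$n=\sum_jn_j,\qquad m=\min_jn_j,\qquad\tau=\frac{k-1}{n-1}.$$
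We always assume $m\ge2$, so that $\tau<1/2$. Limits are taken as $n\to\infty$, and $k$, the $n_j$ and $\gamma=\gamma_n>0$ may depend on $n$.

### 3.1 Test statistic

Let $\overline\Phi_j$ and $\widehat V_j$ be the empirical mean and covariance operator (with divisor $n_j$) of the features in sample $j$. Let $\overline\Phi$ be the pooled mean and $\widehat W_n=\sum_j(n_j/n)\widehat V_j$. Define
$$
L_n=\sum_{j=1}^kn_j\big\|(\widehat W_n+\gamma I)^{-1/2}(\overline\Phi_j-\overline\Phi)\big\|_{\mathcal H}^2,\qquad
\ell_r=\Big\{\operatorname{tr}\big[\widehat W_n^r(\widehat W_n+\gamma I)^{-r}\big]\Big\}^{1/r}.
$$
The statistic of [2] is $n\widehat T_n=L_n/(\sqrt2\,\ell_2)$. We keep $L_n$ and change its normalization.

Write the pooled sample as $X_1,\dots,X_n$, with Gram matrix $\Lambda$. Put $M=(n\gamma)^{-1}\mathbf C\Lambda\mathbf C$, and let $\mu_1\ge\dots\ge\mu_{n-1}\geq 0$ be its eigenvalues on $\mathbf 1^\perp$. Define $s\ge0$ by
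$$
\sum_{i=1}^{n-1}f_s(\mu_i)=0,\qquad f_s(\mu)=\frac{\mu-s}{1+\tau s+(1-\tau)\mu}. \tag{2}
$$
The function $f_s(\mu)$ is strictly decreasing in $s$, nonnegative at $s=0$, and at most $(\mu-s)/(1+s)$. Hence the root exists, is unique, and satisfies $s\le\operatorname{tr}M/(n-1)$. Put
$$
J=(M-s\mathbf C)\big\{(1+\tau s)I+(1-\tau)M\big\}^{-1},\qquad A=J+\tau J^2 .
$$
Then $J\mathbf 1=0$ and $\operatorname{tr}J=0$.

Let $P$ be the orthogonal projection onto the between-sample contrasts. Thus $P_{ab}=n_j^{-1}-n^{-1}$ if $a$ and $b$ both belong to sample $j$, and $P_{ab}=-n^{-1}$ if they belong to different samples. Put
$$Q=P-\tau\mathbf C,\qquad\vartheta=\sum_aQ_{aa}^2=\sum_j\frac1{n_j}-\frac{k^2}n .$$
Then $Q\mathbf 1=0$ and $\operatorname{tr}Q=0$. The test statistic is
$$Z_n=(L_n-\widehat c_n)/\widehat\sigma_n,$$
with $Z_n=0$ if $\widehat\sigma_n=0$, where
$$
\begin{aligned}
\widehat c_n&=n(k-1)s+(1+s)\,\vartheta\sum_aA_{aa}J_{aa},\\
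\widehat\sigma_n^2&=(1+s)^2\Big\{n\|A_{[1]}\|_{HS}^2\|Q_{[1]}\|_{HS}^2+2\|A_{[2]}\|_{HS}^2\|Q_{[2]}\|_{HS}^2\Big\}.
\end{aligned}
$$
Neither $\widehat c_n$ nor $\widehat\sigma_n$ changes when the observations are reallocated among samples of the same sizes. The *permutation law* of $Z_n$ is its law under a uniformly random reallocation, the pooled sample being fixed.

### 3.2 Asymptotic distribution under $\mathscr H_0$

**Theorem 3.1.** *Assume $(\mathscr A_1)$ and $\mathscr H_0$, with $K$ and $\mathbb P$ fixed. Suppose that one of the following holds:*

*(a) $(\mathscr A_5)$ is satisfied, $\gamma_n\to0$ and $\liminf\gamma_nm\sqrt k>0$;*

*(b) $V\ne0$, $k\to\infty$, $\gamma_n$ is bounded and $\gamma_nm\sqrt k\to\infty$.*

*Then $Z_n$ converges in distribution to $\mathcal N(0,1)$, and its permutation law converges weakly to $\mathcal N(0,1)$ in probability.*

Rejecting $\mathscr H_0$ when $Z_n$ exceeds a normal quantile therefore gives the nominal level asymptotically.

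**Remark 3.1.** For equal sizes, the rate condition in (a) is $\liminf n\gamma_n/\sqrt k>0$. For every $k\le n/2$, this is weaker than the condition $\sqrt n\gamma_n\to\infty$ of [2]. Under $(\mathscr A_3)$ it becomes $\liminf n\gamma_n>0$. Part (b) covers a constant $\gamma$ with arbitrary sizes $n_j\ge2$.

Theorem 3.1 follows from a result that makes no assumption on how the data are generated. It involves three observable quantities:
$$
\varepsilon=s+\max_aJ_{aa},\qquad\eta=\frac{n\varepsilon}{m\sqrt k},\qquad d=\|A_{[2]}\|_{HS}.
$$

**Theorem 3.2.** *Consider any sequence of kernels, pooled samples, sample sizes and regularization parameters such that $d>0$ and*
$$
\eta=O(1),\qquad\frac{\eta+k^{-1}}{d^2}\to0,\qquad\frac{\vartheta s}{\sqrt k}\to0. \tag{3}
$$
*Then the permutation law of $Z_n$ converges weakly to $\mathcal N(0,1)$.*

In the setting of [2], we obtain the corrected form of Theorem 3.1 of that paper.

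**Corollary 3.1.** *Assume $(\mathscr A_1)$, $(\mathscr A_3)$, $(\mathscr A_5)$, $\gamma_n\to0$ and $\liminf\sqrt n\gamma_n>0$. Under $\mathscr H_0$,*
$$
\frac{L_n-(k-1)\ell_1}{\sqrt{2(k-1)}\;\ell_2}\xrightarrow{\ \mathscr D\ }\mathcal N(0,1),
$$
*whereas $n\widehat T_n\to+\infty$ in probability.*

### 3.3 Computation of the test statistic

With $N=\mathbf C-P$, Lemma 5.2 gives $L_n=n\operatorname{tr}[(I+MN)^{-1}MP]$. One diagonalization of $M$ and a bisection in (2) give $s$, $J$ and $A$. The norms in $\widehat\sigma_n$ then follow from (1) and orthogonality. For equal sizes, $\vartheta=0$ and
$$
Z_n=\frac{L_n-n(k-1)s}{(1+s)\,d\,\sqrt{2(k-1)(1-\tau)}} . \tag{4}
$$

## 4 Sharpness of the condition on the regularization

A kernel is strictly positive definite if the Gram matrix of any finite family of distinct points is invertible. The Gaussian kernel is an example.

**Theorem 4.1.** *Let $\mathcal X$ be infinite, and let $K$ be strictly positive definite and satisfy $(\mathscr A_1)$. Suppose that the samples have equal sizes, $k\to\infty$ and $\gamma_n\to0$. Then $Z_n\xrightarrow{\mathscr D}\mathcal N(0,1)$ under $\mathscr H_0$ for every $\mathbb P$ satisfying $(\mathscr A_5)$ if and only if*
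$$\liminf n\gamma_n/\sqrt k>0 .$$
*If this condition fails, there is a fixed $\mathbb P$, satisfying $(\mathscr A_4)$ and $(\mathscr A_5)$, for which the permutation law of $Z_n$ converges in probability along a subsequence to the centered Poisson law with parameter $1$.*

By the convergence of types theorem, no other centering and scaling that are invariant under reallocation can make the permutation law asymptotically normal for this $\mathbb P$. The threshold $\sqrt k/n$ is therefore a property of $L_n$ itself. We do not claim necessity for bounded $k$ or for unequal sizes.

## 5 Proofs

Throughout, $\pi$ is a uniform random permutation of $\{1,\dots,n\}$. A random reallocation replaces $Q$ by $Q^\pi$. In Sections 5.1 and 5.2, $\pi$ is the only source of randomness. Put
$$w=m\sqrt k,\qquad z=n/\sqrt k .$$
Since $n\ge km$ and $\operatorname{tr}J=0$,
$$
m\le w\le z,\qquad k\le n\le z^2,\qquad s\le\varepsilon=\eta w/n\le\eta/\sqrt k,\qquad\varepsilon/m=\eta/z. \tag{5}
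$$
The symbol $\lesssim$ hides constants that depend at most on an upper bound for $\eta$ and on the order of the moment considered.

### 5.1 Preliminary results

**Lemma 5.1.** *Put $D_i=1+\tau s+(1-\tau)\mu_i$.*

*(i) $(n-1)s/(1+s)=\sum_i\mu_i/D_i\le\sum_i\min(2,\mu_i)$.*

*(ii) $-sI\preceq J\preceq2I$, $|J|_{aa}\le J_{aa}+2s\le2\varepsilon$, and $\operatorname{tr}|J|\le2ns$. Under $(\mathscr A_1)$, $\varepsilon\le6\kappa/(n\gamma)$.*

*(iii) The matrices $Q$ and $Q^2$ have entries $O(1/m)$ and absolute row sums at most $4$. Moreover $Q\succeq-m^{-1}I$, $\vartheta\le\operatorname{tr}Q^2\le k$, and $\|Q_{[2]}\|_{HS}^2\ge k/8$.*

*Proof.* (i) Equation (2) reads $\sum\mu_i/D_i=s\sum1/D_i$. Hence $n-1=\sum D_i/D_i=(1+s)\sum1/D_i$, which gives the identity. The inequality follows from $D_i\geq\max(1,\mu_i/2)$.

(ii) We have $-s\le f_s(\mu)\le\min(2,\mu)$. Thus $|J|\preceq J+2sI$ and $J\preceq M$. Under $(\mathscr A_1)$, $M_{aa}\le4\kappa/(n\gamma)$ and $s\le\operatorname{tr}M/(n-1)\le2\kappa/(n\gamma)$.

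(iii) All claims but the last follow from the form of $Q$, from $\tau\le k/n\le1/m$, and from $\operatorname{tr}Q^2=(k-1)(1-\tau)$. In $\vartheta=\sum_j(1/n_j-k/n)$, the term of the largest sample is nonpositive and the other terms are at most $1/2-k/n$. Therefore
$$
\|Q_{[1]}\|_{HS}^2=\frac{n\vartheta}{n-2}\le\frac{k-1}2\cdot\frac{n-2k}{n-2}\le\frac{(k-1)(1-\tau)}2 .
$$
It follows that $\|Q_{[2]}\|_{HS}^2\ge(k-1)(1-\tau)/2\ge k/8$. $\square$

**Lemma 5.2.** *The matrix $I-JQ$ is invertible, and*
$$
L_n/n=\operatorname{tr}\big[(I+MN)^{-1}MP\big]=(k-1)s+(1+s)\operatorname{tr}\big[AQ(I-JQ)^{-1}\big].
$$

*Proof.* We work on $\mathbf 1^\perp$, where $N+P=I$. Define $\Psi u=(n\gamma)^{-1/2}\sum_au_a\Phi(X_a)$. Then $M=\Psi^*\Psi$, $\widehat W_n=\gamma\Psi N\Psi^*$, and
$$\sum_jn_j(\overline\Phi_j-\overline\Phi)^{\otimes2}=n\gamma\,\Psi P\Psi^* .$$
The first equality follows from $\Psi^*(I+\Psi N\Psi^*)^{-1}=(I+MN)^{-1}\Psi^*$.

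Let $T=(I+M)^{-1}$, and let $T_{11}$ be its compression to the range of $P$. For $c>0$, the operator $N+cTP$ is block triangular, with diagonal blocks $cT_{11}$ and $I$. Hence it is invertible and
$$\operatorname{tr}(N+cTP)^{-1}=c^{-1}\operatorname{tr}T_{11}^{-1}+n-k. \tag{6}$$
Since $T(I+MN)=N+TP$, we have $(I+MN)^{-1}MP=(N+TP)^{-1}-I$. Thus $L_n/n=\operatorname{tr}T_{11}^{-1}-(k-1)$.

Now take $c=1+s$ and $G=I+\tau J$. Comparing eigenvalues gives $G=\{(1-\tau)I+\tau cT\}^{-1}$ and $G(I-cT)=J$. Consequently
$$N+cTP=(1-\tau)I+\tau cT-(I-cT)Q=G^{-1}(I-JQ).$$
Since $\operatorname{tr}G=n-1$ and $GJ=A$, the left side of (6) equals $n-1+\operatorname{tr}[AQ(I-JQ)^{-1}]$. Solving for $\operatorname{tr}T_{11}^{-1}$ gives the result. $\square$

We shall compute moments with the following standard formula; see, for example, [1]. Let $\mathcal I$ be a finite set, whose elements we call *slots*, and let $\varphi,\varphi'$ be real functions of $i\in\{1,\dots,n\}^{\mathcal I}$. For a partition $\rho$ of $\mathcal I$ with $|\rho|$ blocks, let $t_\rho$ be the sum of $\varphi(i)$ over the $i$ that are constant on each block. Let $t^0_\rho$ be the same sum restricted to the $i$ that take distinct values on distinct blocks. Define $t'_\rho$ and $t'^{\,0}_\rho$ in the same way from $\varphi'$. For $n\ge|\mathcal I|$,
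$$
\mathbb E\sum_i\varphi(i)\varphi'(\pi\circ i)=\sum_\rho\frac{t_\rho^0\,t_\rho'^{\,0}}{n(n-1)\cdots(n-|\rho|+1)},\qquad t^0_\rho=\sum_{\alpha\ge\rho}\mathrm{Mob}(\rho,\alpha)\,t_\alpha. \tag{7}
$$
Here $\alpha\ge\rho$ means that $\alpha$ is coarser than or equal to $\rho$. The Möbius coefficients do not depend on $n$, and $\mathrm{Mob}(\rho,\rho)=1$.

Graphs may have loops and multiple edges. If each edge of $\Gamma$ carries a symmetric matrix, the *graph sum* $t(\Gamma)$ is the sum, over all assignments of indices to the vertices, of the product of the corresponding entries. Put
$$\chi(\Gamma)=\sum_{\text{components}}\max(1,o/2),$$
where $o$ is the number of vertices of odd degree in the component. This is an integer, and it does not increase when vertices are identified.

The next lemma follows the operator method of [13]. It also gains a factor $\delta$ for each independent cycle.

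**Lemma 5.3.** *Let $0\preceq R\preceq I$, with $R_{aa}\le\delta$ for all $a$. Let $\Gamma$ be connected, with $v$ vertices and $e$ edges. Suppose that each edge carries a matrix $R^{1/2}BR^{1/2}$, where $B$ is symmetric, may depend on the edge, and satisfies $\|B\|\le1$. Then*
$$|t(\Gamma)|\le(n\delta)^{x}\,\delta^{e-v}\quad\text{for some }x\in[1,\chi(\Gamma)].$$

*Proof.* We allow each vertex to carry a weight $\omega_a$ depending on its index, with $|\omega_a|\le1$. Let $r_a$ be the $a$-th column of $R^{1/2}$. The Gram matrix of the vectors $r_a^{\otimes p}$ is the $p$-th Hadamard power of $R$, whose norm is at most $\delta^{p-1}$ by Schur's inequality. Hence, for $p,p'\ge1$,
$$
\Big\|\sum_a\omega_a\,r_a^{\otimes p'}(r_a^{\otimes p})^T\Big\|\le\delta^{(p+p')/2-1}. \tag{8}
$$
Order the vertices of a loopless graph and orient its edges increasingly. Its graph sum is then a composition of the matrices $B$ and of one operator as in (8) per vertex, all tensored with identities. Here $p$ and $p'$ are the in-degree and out-degree of the vertex. The graph sum is therefore bounded by the product of the norms of the vertex operators.

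We use the $st$-numbering theorem [10]: given an edge of a 2-connected graph, the vertices can be ordered so that the ends of this edge are first and last, and every other vertex has both an earlier and a later neighbour.

Suppose that $\Gamma$ contains a loop, or a loopless 2-connected subgraph, that meets the remaining edges at most at one vertex $u$. A bundle of at least two parallel edges counts as 2-connected. Let this piece have $e'$ edges and $v'$ vertices, and fix the index $a$ of $u$. We claim that the sum over the rest of the piece is at most $\delta^{e'-v'+1}$ in absolute value.

This is clear for a loop. Otherwise, take an $st$-numbering for an edge $uu'$, with $u$ first. Detach this edge from $u$ and attach it to a copy of $u$ placed last. The only source and the only sink then carry tensor powers of $r_a$, and (8) applies at the other $v'-1$ vertices. This proves the claim. We may thus replace the piece by a weight at $u$ and a factor $\delta^{e'-v'+1}$, which decreases $e-v$ by $e'-v'+1$.

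Repeat this operation as long as possible. If a single vertex remains, its sum is at most $n$, and the lemma holds with $x=1$.

Otherwise, the remaining graph is loopless and all its end blocks are bridges, so it has $\lambda\ge2$ vertices of degree one. Each of them, together with the pieces absorbed in it, is joined to the rest of $\Gamma$ by exactly one edge. Each of these disjoint sets therefore contains a vertex of odd degree in $\Gamma$, and $\lambda/2\le\chi(\Gamma)$.

Joining all pairs of degree-one vertices by auxiliary edges makes the remaining graph 2-connected. Take an $st$-numbering for an auxiliary edge. Then (8) applies at every vertex of degree at least two. Each degree-one vertex contributes $\|\sum_a\omega_ar_a\|\le\sqrt n=(n\delta)^{1/2}\delta^{-1/2}$. The lemma follows with $x=\lambda/2$. $\square$

Define
$$
F_r=\operatorname{tr}\big[AQ^\pi(JQ^\pi)^{r-1}\big],\qquad b_n=\frac\vartheta n\sum_aA_{aa}J_{aa},\qquad\Omega=\frac{\vartheta^2}{n^2}\sum_{a,b}A_{ab}^2J_{ab}^2 .
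$$

**Lemma 5.4.** *If $\eta$ is bounded and $n\ge20$, then*
$$
\mathbb E\|(JQ^\pi)^3\|_{HS}^2\lesssim\frac\eta z,\qquad\mathbb EF_r^2\lesssim\frac\eta{z^2}\quad(r=3,4,5),\qquad\mathbb E(F_2-b_n)^2\lesssim\frac\eta{z^2}+\Omega .
$$

*Proof.* *Step 1: a bound for each term.* Consider one trace, or a product of two traces, in which a total of $e$ matrices from $\{J,A,J^2\}$ alternate with $e$ matrices from $\{Q^\pi,(Q^\pi)^2\}$. The slots are the $2e$ summation indices.

A partition $\alpha$ of the slots defines two graphs whose vertices are its blocks. The edges of $\Gamma_\alpha$ are the matrices of the first kind, and those of $\Gamma'_\alpha$ are the matrices of the second kind, without the permutation. In both graphs, the degree of a block is its cardinality. By (7), it suffices to bound
$$\mathcal T=n^{-v}\,|t(\Gamma_\alpha)|\,|t(\Gamma'_\beta)|,\qquad\alpha,\beta\ge\rho,\quad v=|\rho| .$$

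Assume $\mathcal T\ne0$. All the matrices annihilate $\mathbf 1$, so $\alpha$ and $\beta$ have no singletons, and each component has at least as many edges as vertices. Since $\operatorname{tr}J=\operatorname{tr}Q=0$, a component with only one edge is a loop carrying $A$, $J^2$ or $Q^2$.

Put $x=\chi(\Gamma_\alpha)$. Let $y$ be the number of components of $\Gamma'_\beta$, and let $l$ be the number of components of $\Gamma_\alpha$ that are a single loop carrying $A$. Each of these $l$ components contributes
$$0\le\operatorname{tr}A=\tau\operatorname{tr}J^2\lesssim ks\le\eta\sqrt k=\eta w/m. \tag{9}$$
Apply Lemma 5.3 to the other components, with $R$ a constant multiple of $|J|$. By (5),
$$|t(\Gamma_\alpha)|\lesssim\eta\,w^xm^{-l}(w/n)^{e-|\alpha|}.$$
For $\Gamma'_\beta$, use the row-sum bound of Lemma 5.1(iii) on a spanning forest, and the entry bound on the other edges. This gives
$$|t(\Gamma'_\beta)|\lesssim(n/m)^ym^{|\beta|-e}\le(n/m)^ym^{v-e}.$$
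Since $|\alpha|\le v$ and $w/n\le k^{-1/2}$, we obtain
$$
\mathcal T\lesssim\eta\,z^{y-e}m^{x-l-y}k^{\Xi/2}\le\eta\,z^{\max(x-l,\,y)-e}\,k^{\Xi/2},\qquad\Xi=(x+y-v)-(v-|\alpha|). \tag{10}
$$
Odd degrees are at least $3$. Hence a component with $e'\ge2$ edges contributes at most $\lfloor e'/2\rfloor$ to $x$, and the same is true for $y$.

*Step 2: a bound for $x+y$.* Call a term *split* if there are two traces and no block of $\alpha$ or $\beta$ meets both. We show that
$$x+y\le v+2,\qquad\text{and}\qquad x+y\le v+1\ \text{ unless the term is split}. \tag{11}$$

Let $c$ and $c'$ be the numbers of components of $\Gamma_\rho$ and $\Gamma'_\rho$. Form a bipartite graph whose nodes are these components, with one edge for each block of $\rho$, joining the two components that contain it. It has $c_0$ components, where $c_0=2$ if there are two traces and no block of $\rho$ meets both, and $c_0=1$ otherwise. Its cycle rank is $v-c-c'+c_0\ge0$.

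Suppose that $\rho$ has a block of odd size. In the subgraph formed by the odd blocks, every node has an even degree $o\ge2$. The cycle rank of this subgraph is at least
$$1+\sum_{\text{nodes}}(o/2-1)\ge1+\chi(\Gamma_\rho)-c .$$
Hence $x+y\le\chi(\Gamma_\rho)+c'\le v+c_0-1\le v+1$.

If $\rho$ has no odd block, then $x$ is the number of components of $\Gamma_\alpha$, and $x+y\le c+c'\le v+c_0$. The value $v+2$ requires that $c_0=2$ and that neither $\alpha$ nor $\beta$ merges two components. The term is then split, and (11) is proved.

*Step 3: the first two bounds.* We have
$$\|(JQ)^3\|_{HS}^2=\operatorname{tr}(J^2Q\,JQ\,JQ^2\,JQ\,JQ).$$
Here $e=5$, $x,y\le3$ and $\Xi\le1$. So (10) gives $\mathcal T\lesssim\eta z^{-2}\sqrt k\le\eta/z$.

For $F_r^2$, we have $e=2r$ and $\max(x-l,y)\le r$.

- If $r\ge4$, then $\mathcal T\lesssim\eta z^{-r}k\le\eta z^{-2}$.
- If $r=3$ and the term is not split, then $\mathcal T\lesssim\eta z^{-3}\sqrt k\le\eta z^{-2}$.
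- If $r=3$ and the term is split, each trace contributes at most $1$ to $x-l$ and to $y$. Then $\mathcal T\lesssim\eta z^{-4}k\le\eta z^{-2}$.

*Step 4: the bound for $F_2$.* Write $F_2=F'+F''$, where $F'=\sum_aA_{aa}J_{aa}(Q^\pi_{aa})^2$ collects the terms whose four indices coincide. Then $\mathbb EF'=b_n$. The variance formula for linear permutation statistics gives
$$
\operatorname{Var}F'\le\frac1{n-1}\sum_aA_{aa}^2J_{aa}^2\sum_aQ_{aa}^4\lesssim\frac{k\varepsilon^4}{m^2}\lesssim\frac\eta{z^2}.
$$
In $\mathbb E(F'')^2$, only those $\rho$ occur in which the slots of each trace meet at least two blocks. We have $e=4$ and $\max(x-l,y)\le2$.

A split term is a product of two factors, each bounded by
$$n^{-2}\max\Big(|\operatorname{tr}AJ|,\Big|\sum_aA_{aa}J_{aa}\Big|\Big)\max(\operatorname{tr}Q^2,\vartheta)\lesssim\frac{k\varepsilon}n\le\frac\eta z .$$

Consider now a term that is not split, so that $\Xi\le1$. If $\Xi\le0$, then (10) gives $\mathcal T\lesssim\eta z^{-2}$. If $y=1$, it gives $\mathcal T\lesssim\eta z^{-3}m\sqrt k\le\eta z^{-2}$.

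There remains the case $\Xi=1$, $y=2$. By (11), we then have $\alpha=\rho$ and $x=v-1$. Each component of $\Gamma'_\beta$ has exactly two edges. If $\Gamma_\rho$ had a loop, the two $Q$-edges of the corresponding trace would share a vertex, and would therefore form a component of $\Gamma'_\beta$. The term would then be split.

Hence $\Gamma_\rho$ has no loop, which gives $x\le v/2$ and so $v\le2$. As $v\ge y=2$, we get $v=2$. Thus $\Gamma_\alpha$ consists of four parallel edges and $\Gamma'_\beta$ of two double loops, so that $\mathcal T=\Omega$. $\square$

The last lemma is a permutation analogue of de Jong's theorem [4]. See [3] for earlier limit theorems on statistics of this form.

**Lemma 5.5.** *Let $S$ and $B$ be symmetric $n\times n$ matrices with zero diagonal, zero row sums and unit Hilbert–Schmidt norm. Suppose that $S\succeq-uI$ and $B\succeq-u'I$, with $nuu'\to0$, and that $\|S\|\|B\|\to0$. Then $\xi_2=n\langle S,B^\pi\rangle/\sqrt2$ converges in distribution to $\mathcal N(0,1)$.*

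*If moreover $g,\theta\perp\mathbf 1$ are unit vectors with $\sqrt n\|g\|_\infty\|\theta\|_\infty\to0$, and $\xi_1=\sqrt n\sum_ag_a\theta_{\pi(a)}$, then $(\xi_1,\xi_2)$ converges in distribution to $\mathcal N(0,I_2)$.*

*Proof.* We compute $\mathbb E\xi_1^p(\sqrt2\xi_2)^{p'}$ by (7), taking $p=0$ for the first assertion. There are $p$ vector slots and $2p'$ matrix slots.

On the side of $(g,S)$, give a vector slot the weight $\|g\|_\infty$ and a matrix slot the weight $\sqrt{2u}$. On the side of $(\theta,B)$, use $\|\theta\|_\infty$ and $\sqrt{2u'}$. By assumption, $\sqrt n$ times the product of the two weights of a slot tends to $0$. Every weight is at least $n^{-1/2}$; for matrix slots, this follows from $1\le\operatorname{tr}|S|\le2nu$. Hence all weights tend to $0$.

The sum $t_\alpha$ vanishes if $\alpha$ has a singleton or puts both slots of a matrix in the same block. Otherwise, write $S_{ab}=r_a^T\operatorname{sgn}(S)r_b$, where the $r_a$ are the columns of $|S|^{1/2}$. Then $t_\alpha$ is a contraction, through $\operatorname{sgn}(S)$ and without self-contractions, of tensors $\sum_ag_a^ir_a^{\otimes j}$. There is one tensor per block, with $i$ and $j$ the numbers of its vector and matrix slots. By the Cauchy–Schwarz inequality, $|t_\alpha|$ is at most the product of their Euclidean norms. Moreover
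$$\Big\|\sum_ag_a^ir_a^{\otimes j}\Big\|^2=\sum_{a,b}(g_ag_b)^i(|S|_{ab})^j .$$
The matrices $gg^T$ and $|S|$ have unit Hilbert–Schmidt norm. Their entries are bounded by $\|g\|_\infty^2$ and $2u$ respectively, because $0\preceq|S|\preceq S+2uI$. Thus, after setting aside any two slots in each block, $|t_\alpha|$ is at most the product of the weights of the remaining slots. The same holds for $t'_\alpha$.

Given $\rho$, mark all but two slots in each block of size at least three. If $\alpha\ge\rho$ has no singleton, each of its blocks contains two unmarked slots. Hence $|t^0_\rho|$ is at most a constant times the product of the weights of the marked slots, and similarly for $|t'^{\,0}_\rho|$.

Now $p+2p'-2|\rho|$ is the number of marked slots minus the number $j_1$ of singletons of $\rho$. The contribution of $\rho$ to the moment is therefore at most a constant times
$$n^{-j_1/2}\prod_{\text{marked slots}}\big(\sqrt n\times\text{product of the two weights}\big).$$
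This tends to $0$ unless $\rho$ is a pairing.

A pairing contributes $t_\rho t'_\rho+o(1)$, since $|t_\rho|,|t'_\rho|\le1$ and the sums for strictly coarser partitions tend to $0$. The product $t_\rho t'_\rho$ factorizes into terms $\operatorname{tr}S^j\operatorname{tr}B^j$ with $j\ge1$, and $(g^TS^jg)(\theta^TB^j\theta)$ with $j\ge0$. The first kind equals $1$ for $j=2$, and the second equals $1$ for $j=0$. All the others tend to $0$, because $\operatorname{tr}S=0$ and $\|S\|\|B\|\to0$.

Counting the surviving pairings gives the limit $(p-1)!!\,(p'-1)!!\,2^{p'/2}$ if $p$ and $p'$ are even, and $0$ otherwise. The method of moments completes the proof. $\square$

### 5.2 Proof of Theorem 3.2

Put $\sigma^2=\sigma_1^2+\sigma_2^2$, where
$$\sigma_1^2=n^{-1}\|A_{[1]}\|_{HS}^2\|Q_{[1]}\|_{HS}^2,\qquad\sigma_2^2=2n^{-2}d^2\|Q_{[2]}\|_{HS}^2 .$$
By Lemma 5.1(iii), $\sigma\ge d/(2z)$. By (3), $\eta/d=(\eta\cdot\eta/d^2)^{1/2}\to0$. Lemma 5.2 shows that the reallocated statistic equals
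$$
\sigma^{-1}\Big\{F_1+(F_2-b_n)+F_3+F_4+F_5+\operatorname{tr}\big[(I+\tau J)(JQ^\pi)^6(I-JQ^\pi)^{-1}\big]\Big\}. \tag{12}
$$

*Step 1: the terms after $F_1$ are negligible.* By Lemma 5.4, $\|(JQ^\pi)^3\|\le1/2$ with probability tending to one. On this event, $\|(I-JQ^\pi)^{-1}\|\lesssim1$. The last trace in (12) is then at most a constant times $\|(JQ^\pi)^3\|_{HS}^2$ in absolute value, so it is $O_P(\eta/z)=o_P(\sigma)$. Also $\eta/z^2\le4\sigma^2\eta/d^2=o(\sigma^2)$. By Lemma 5.4, it only remains to show that $\Omega=o(\sigma^2)$.

We have $J_{ab}^2\le(|J|_{aa}^2+|J|_{bb}^2)/2$ and $(A^2)_{aa}\lesssim\varepsilon$. By Lemma 5.1(ii) and (9),
$$|J|_{aa}\le A_{aa}+2s\lesssim|g_a(A)|+s,\qquad\|A_{[0]}\|_{HS}^2\lesssim\eta .$$
Therefore
$$
\sum_{a,b}A_{ab}^2J_{ab}^2\lesssim\sum_a\big(g_a(A)^2+s^2\big)(A^2)_{aa}\lesssim\varepsilon\|A_{[1]}\|_{HS}^2+s^2(d^2+\eta).
$$
Since $\|Q_{[1]}\|_{HS}^2\ge\vartheta$ and $\vartheta\varepsilon/n\le\eta/z$, condition (3) gives
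$$
\frac\Omega{\sigma^2}\lesssim\frac{\vartheta\varepsilon}n+\frac{\vartheta^2s^2}k\Big(1+\frac\eta{d^2}\Big)\to0 .
$$

*Step 2: the term $F_1$.* Let $S$, $B$, $g$ and $\theta$ be $A_{[2]}$, $Q_{[2]}$, $g(A)$ and $g(Q)$, each divided by its Hilbert–Schmidt or Euclidean norm. By (1), $F_1=\sigma_1\xi_1+\sigma_2\xi_2$, where the first term is omitted if $\sigma_1=0$.

Since $A\succeq J\succeq-sI$, (1) and Lemma 5.1 allow us to take $u\lesssim\varepsilon/d$ and $u'\lesssim1/w$. Hence
$$nuu'\lesssim\eta/d\to0,\qquad\|S\|\|B\|\lesssim1/(d\sqrt k)\to0 .$$
It suffices to consider subsequences along which $\sigma_1/\sigma$ converges. If the limit is $0$, then $\sigma_1\xi_1=o_P(\sigma)$, because $\mathbb E\xi_1^2=n/(n-1)$. If the limit is positive, then
$$\sqrt n\|g\|_\infty\|\theta\|_\infty\lesssim\frac\varepsilon{m\sigma_1}=\frac\eta{z\sigma_1}=O(\eta/d)\to0 .$$
In both cases, Lemma 5.5 gives $F_1/\sigma\xrightarrow{\mathscr D}\mathcal N(0,1)$. $\square$

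### 5.3 Proof of Theorem 3.1

We check (3) in probability. By Lemma 5.1(ii), $\eta\le6\kappa/(\gamma m\sqrt k)$. Thus $\eta$ and $s$ are bounded, and $\eta\to0$ in case (b).

The numbers $\widehat\lambda_i=\gamma\mu_i$ are the leading eigenvalues of the empirical covariance operator of the pooled sample. The laws of large numbers in Hilbert–Schmidt norm and for the trace give $\widehat\lambda_i\to\lambda_i$ for each $i$, and $\sum_i\widehat\lambda_i\to\sum_i\lambda_i$, in probability.

*Step 1: $\sqrt k\,s\to0$ in probability.* In case (b), this follows from (5). In case (a), Lemma 5.1(i) gives, for every $p$,
$$\frac{(n-1)\gamma s}{1+s}\le2p\gamma+\sum_{i>p}\widehat\lambda_i .$$
Letting $n$ and then $p$ tend to infinity shows that $n\gamma s=o_P(1)$. The claim follows, since $n\gamma/\sqrt k\ge\gamma m\sqrt k$ is bounded away from zero. As $\vartheta\le k$, the last condition in (3) holds.

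*Step 2: a lower bound for $d$.* Fix $p$ with $\lambda_p>0$. Let $u_1,\dots,u_p\perp\mathbf 1$ be orthonormal eigenvectors of $M$ for $\mu_1,\dots,\mu_p$. From $\mu_iu_{i,a}^2\le M_{aa}$, we get $u_{i,a}^2\le4\kappa/(n\widehat\lambda_i)$. Also $\sum_a|g_a(A)|\le2\operatorname{tr}|A|\lesssim ns$. Thus
$$
|u_i^T(A-A_{[2]})u_i|\le\frac{\operatorname{tr}A}{n-1}+2\sum_a|g_a(A)|u_{i,a}^2\lesssim s\Big(1+\frac\kappa{\widehat\lambda_i}\Big)=o_P(1).
$$
On the other hand,
$$u_i^TAu_i\ge f_s(\mu_i)\ge\frac{\mu_i}{1+s+\mu_i}-s=\frac{\lambda_i}{\lambda_i+\gamma}+o_P(1).$$
Consequently
$$d^2\ge\sum_{i\le p}(u_i^TA_{[2]}u_i)^2\ge\sum_{i\le p}\Big(\frac{\lambda_i}{\lambda_i+\gamma}\Big)^2-o_P(1).$$
In case (a), $p$ is arbitrary and $\gamma\to0$, so $d\to\infty$ in probability. In case (b), $d$ is bounded away from zero with probability tending to one, while $\eta+k^{-1}\to0$.

Hence (3) holds in probability. Theorem 3.2, applied along almost surely convergent subsequences, gives the convergence of the permutation law. Under $\mathscr H_0$ the pooled sample is exchangeable, so the law of $Z_n$ is the expectation of its permutation law. It therefore converges to $\mathcal N(0,1)$ as well. $\square$

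### 5.4 Proof of Corollary 3.1

Case (a) of Theorem 3.1 applies, and $d\to\infty$ in probability. Here $s\le\varepsilon=O(n^{-1/2})$, while $\tau$ and $\vartheta$ are $O(1/n)$.

Put $H=M(I+M)^{-1}$. We have $|\mu_i/D_i-\mu_i/(1+\mu_i)|\le\tau|f_s(\mu_i)|=O(1/n)$. This gives $\|A-H\|_{HS}=O(1)$ and, by Lemma 5.1(i), $ns=\operatorname{tr}H+O(1)$. Moreover $\|A-A_{[2]}\|_{HS}^2\lesssim n\varepsilon^2=O(1)$. Hence
$$\widehat c_n=(k-1)\operatorname{tr}H+O(1),\qquad d=\|H\|_{HS}+O(1),\qquad\widehat\sigma_n=\sqrt{2(k-1)}\,d\,(1+o_P(1)).$$
The pooled covariance operator exceeds $\widehat W_n$ by a positive operator of rank at most $k-1$. By interlacing, $|\operatorname{tr}H-\ell_1|\le k-1$ and $|\operatorname{tr}H^2-\ell_2^2|\le k-1$. Slutsky's lemma gives the first assertion. The second follows because $\ell_1/\ell_2\ge\ell_2\to\infty$ in probability. $\square$

### 5.5 Proof of Theorem 4.1

Sufficiency is Theorem 3.1(a). For necessity, note that $w=z$, and pass to a subsequence along which $\gamma z\to0$.

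For equal sizes, $Q=Q_{[2]}$. Let $S$ be symmetric with $S\mathbf 1=0$, and apply (7) to $\langle S_{[2]},Q^\pi\rangle^2$. Only double edges have nonzero graph sums, so
$$\mathbb E\langle S,Q^\pi\rangle^2\le C\|S\|_{HS}^2/z^2. \tag{13}$$
Here and below, $C$ denotes an absolute constant.

*Step 1: adding rare atoms.* Fix a distribution $\mathbb Q$ whose support consists of $q_0$ points, and fix $q$ further points $y_1,\dots,y_q$. Put
$$p_n=\Big\{qk\binom m2\Big\}^{-1/2},\qquad\mathbb Q_n=(1-qp_n)\mathbb Q+p_n\sum_{i=1}^q\delta_{y_i}.$$
Then $p_n\to0$, $np_n\asymp\sqrt k\to\infty$ and $p_n/\gamma\to\infty$. In a sample from $\mathbb Q_n$, the count $N_x$ of each atom $x$ satisfies $N_x/(n\mathbb Q_n\{x\})\to1$ in probability. Fix a sequence of pooled samples for which these ratios tend to $1$. We study the permutation law.

Let $\mathbf 1_x$ be the indicator vector of the observations equal to $x$. Then
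$$\Pi=\sum_xN_x^{-1}\mathbf 1_x\mathbf 1_x^T-n^{-1}\mathbf 1\mathbf 1^T$$
is an orthogonal projection of rank $h=q_0+q-1$. By strict positive definiteness, $M$ has the same range as $\Pi$, and $M\succeq c\,(n\gamma)^{-1}(\min_xN_x)\,\Pi$ for some $c>0$ independent of $n$. Thus $M=U\Delta U^T$, where $U$ has $h$ orthonormal columns and $\Delta$ is diagonal with entries tending to infinity.

Put $Y=U^TQ^\pi U$ and $\Sigma=\Delta^{-1}+(1-\tau)I$. By (13), $\|Y\|=O_P(1/z)$. The first formula of Lemma 5.2 gives
$$
L_n/n=\operatorname{tr}\big[(\Sigma-Y)^{-1}(\tau I+Y)\big]=\tau\operatorname{tr}\Sigma^{-1}+(1-\tau)^{-2}\operatorname{tr}Y+o_P(1/z).
$$
Lemma 5.1(i) gives $s=O(1/n)$, and then $(k-1)s=\tau\operatorname{tr}\Sigma^{-1}+O(z^{-2})$. Furthermore, $\|A-(1-\tau)^{-2}\Pi\|_{HS}\to0$ and $\sum_a\Pi_{aa}^2\le\sum_xN_x^{-1}\to0$. Hence $d=(1-\tau)^{-2}\sqrt h+o(1)$. By (4),
$$
Z_n=\frac z{\sqrt{2(1-\tau)h}}\sum_x\frac{\mathbf 1_x^TQ^\pi\mathbf 1_x}{N_x}+o_P(1). \tag{14}
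$$

By (13), the atoms of $\mathbb Q$ contribute to (14) a variable $\zeta_n$ with $\mathbb E\zeta_n^2\le Cq_0/h$. For the other atoms, let $T_x$ count the pairs of observations equal to $x$ that are allocated to a common sample. With $\varpi=(m-1)/(n-1)$,
$$\mathbf 1_x^TQ^\pi\mathbf 1_x=\frac2m\Big\{T_x-\varpi\binom{N_x}2\Big\}.$$
The choice of $p_n$ gives $\varpi\sum_i\binom{N_{y_i}}2\to1$. Since $1-\tau\sim(m-1)/m$, (14) becomes
$$Z_n=\sqrt{q/h}\,(T-1)+\zeta_n+o_P(1),\qquad T=\sum_iT_{y_i}. \tag{15}$$

We now compute the $r$-th factorial moment of $T$, which is a sum over ordered $r$-tuples of distinct pairs. For disjoint pairs, the probability that each lies within a sample is $\varpi^r(1+o(1))$, because $k\to\infty$. These tuples contribute $1+o(1)$.

Any other tuple forms a graph with $v$ vertices and $c<v/2$ components. Only $O(\sqrt k)$ observations equal one of the $y_i$, so there are $O(k^{v/2})$ such tuples. Each has probability $O(k^{c-v})$, so their contribution tends to $0$.

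Thus all factorial moments of $T$ tend to $1$, and $T$ is asymptotically Poisson with parameter $1$. Let $\mathcal D_n$ be the bounded Lipschitz distance between the permutation law of $Z_n$ and the centered Poisson law. From (15) and bounded convergence, for samples drawn from $\mathbb Q_n$,
$$\limsup_n\mathbb E\,\mathcal D_n\le C\sqrt{q_0/q}. \tag{16}$$

*Step 2: a fixed distribution.* Start from a Dirac mass $\mathbb Q^{(0)}$ and $n(0)=1$. Given $\mathbb Q^{(r-1)}$, apply Step 1 to it. By (16), we can choose first $q=q_r$, and then $n(r)>n(r-1)$, so that $\mathbb Q^{(r)}:=\mathbb Q_{n(r)}$ satisfies
$$\mathbb E_{\mathbb Q^{(r)}}\mathcal D_{n(r)}\le1/r,\qquad q_r\sqrt{p_{n(r)}}\le2^{-r}/n(r-1).$$
The $\mathbb Q^{(r)}$ converge in total variation to a distribution $\mathbb P$, and $n(r)\,d_{TV}(\mathbb P,\mathbb Q^{(r)})\le2^{-r}$. Therefore $\mathbb E_{\mathbb P}\mathcal D_{n(r)}\to0$. By exchangeability, $Z_{n(r)}$ also converges in distribution to the centered Poisson law.

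Every atom keeps a positive mass under $\mathbb P$, because $\prod_r(1-q_rp_{n(r)})>0$. The features of distinct points are linearly independent, so $(\mathscr A_5)$ holds. Finally, $\sum_p\lambda_p^{1/2}$ is the trace norm of the operator with columns $\sqrt{\mathbb P\{x\}}\,(\Phi(x)-\mathbb E\Phi(X))$. Hence
$$\sum_p\lambda_p^{1/2}\le2\sqrt\kappa\sum_x\sqrt{\mathbb P\{x\}}\le2\sqrt\kappa\Big(1+\sum_rq_r\sqrt{p_{n(r)}}\Big)<\infty,$$
which is $(\mathscr A_4)$. $\square$
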